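\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\FF}{\mathbb F}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\title{Laws of Protected Cooperation}
\author{Claude}
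\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Blocks that share a protection contract cannot have arbitrary coalition values. Each coalition has a protected response Gram, and evaluating these Grams at one loss gradient defines a cooperative game. An explicit semidefinite system describes the closed cone of such games, both for exact protection and for one-sided protection. Every such game is totally balanced. With at most three blocks there is no further law. With four or more blocks the two cones differ, and neither is defined by finitely many linear inequalities.

The main results measure the strength of the additional laws on $m$ blocks. Every monotone game can be matched within a factor $m$. For totally balanced games, the optimal worst-case factor under one-sided protection is $\frac12\sqrt m+O(1)$. Under exact protection it is $\Theta(m/\log m)$, even when the target is itself a one-sided game. The obstruction is a linear inequality among Grams that comes from a ternary code and holds in every dimension. The results for exact protection also describe the efficient Fisher information of pooled experiments and the games of markets with quadratic utilities.
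\end{abstract}

\section{Introduction}\label{sec:intro}
A block that is useless alone can become useful when another block cancels its effect on a protected readout. Let block $i\in N=\{1,\dots,m\}$ write a vector $y_i$ at cost $\|y_i\|^2$. If only the coalition $S\subseteq N$ may write, the protection equation and the response are
\[
 \sum_{i\in S}B_iy_i=0,\qquad r=\sum_{i\in S}\Psi_iy_i .
\]
Wang~\cite[Theorems~3.1 and~3.2]{wang} describes the affordable responses by a Gram operator, here denoted $G_S$. At loss gradient $g$ and squared budget $b$, the best linearized decrease is $\sqrt{b\,\gamma(S)}$, where
\begin{equation}\label{eq:intro-game}
 \gamma(S)=\langle g,G_Sg\rangle .
\end{equation}
The function $\gamma$ is monotone. It can be positive on $N$ and zero on every proper coalition, so it need not be submodular \cite[Propositions~3.6 and~5.1]{wang}. We ask which functions $\gamma$ occur. Given a table of desired coalition values, how closely can a protected system reproduce it?

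One necessary condition is classical. The game must be \emph{totally balanced}: each coalition can divide its value among its members so that every subcoalition receives at least its own value. For concave markets and for maximum flows this condition is also sufficient \cite{shapleyshubik,kalaizemel}. For protected cooperation it is far from sufficient. Let $D_m$ be the least factor such that every nonnegative totally balanced game $v$ satisfies $v\le\gamma\le D_mv$ for some limit $\gamma$ of games~\eqref{eq:intro-game}. Let $D_m^+$ be the corresponding factor under one-sided protection $\sum_iB_iy_i\le0$. Theorems~\ref{thm:onesided} and~\ref{thm:exact} give
\begin{equation}\label{eq:intro-main}
 \boxed{D_m^+=\tfrac12\sqrt m+O(1),\qquad D_m=\Theta\!\left(\frac m{\log m}\right).}
\end{equation}
A factor $m$ suffices for every monotone target. Under exact protection, total balancedness therefore gains only a logarithm over monotonicity.

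\paragraph{From optimal writes to coalition laws.}
Under exact protection the optimal writes of nested coalitions have orthogonal increments. This property and the supports of the writes characterize the attainable games up to closure, and yield all their linear laws (Section~\ref{sec:realization}). The first laws beyond total balancedness involve four blocks (Section~\ref{sec:four}). On many blocks, the strongest obstructions compare a small coalition with larger ones in which some of its members have been duplicated. A rectangular array gives the square root in~\eqref{eq:intro-main} (Section~\ref{sec:onesided}). Equalities can be combined with signed weights, and a code supplies weights that force the larger factor (Section~\ref{sec:exact}). Table~\ref{tab:summary} collects the answers.

\begin{table}[ht]
\centering\small
\caption{Attainable games up to closure, and the worst-case factor for a totally balanced target. The write $u_S$ is supported on $S$, and $S\subseteq T$.}\label{tab:summary}
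\begin{tabular}{@{}lll@{}}\toprule
Contract & Attainable games & Factor\\\midrule
Shared tolerance (Remark~\ref{rem:shared}) & All monotone games & $1$\\
One-sided protection & $\gamma(S)=\|u_S\|^2\le\langle u_S,u_T\rangle$ & $\frac12\sqrt m+O(1)$\\
Exact protection & $\gamma(S)=\|u_S\|^2=\langle u_S,u_T\rangle$ & $\Theta(m/\log m)$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Mathematical connections.}
The value~\eqref{eq:intro-game} is a Schur complement of a sum of positive semidefinite matrices. Its superadditivity is known for shorted operators \cite{andersontrapp} and for efficient Fisher information \cite{kaganrao}, and its total balancedness follows from the concavity argument of Shapley and Shubik~\cite{shapleyshubik}. Kroupa and Studen\'y~\cite{kroupa} determine the facets of the totally balanced cone. Sprumont~\cite{sprumont} introduced population monotonic allocations and showed that every totally balanced three-player game has one. For one-sided rows, Wang~\cite[Section~2.2]{wang2} gives a criterion for added directions to raise the optimal value. We know of no earlier description of the cones studied here or estimate of the factors in~\eqref{eq:intro-main}. The change at four blocks resembles the appearance of non-Shannon entropy inequalities \cite{zhangyeung,matus}.

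Several tools come from elsewhere. The number $1/\gamma(S)$ is the positive witness size of a monotone span program \cite{karchmer,reichardt}. Lemma~\ref{lem:interpolation} adapts Reichardt's passage from vector systems to span programs, and Belovs and Yolcu~\cite{belovs} give a related semidefinite description of input-by-input quantum query costs. Averaging over random nested coalitions follows the method used for cost sharing by Immorlica, Mahdian and Mirrokni~\cite{immorlica}. The signed weight in Section~\ref{sec:exact} is a density truncated to low degree, as in pseudocalibration \cite{barak}. Its operator norm is read from its Fourier coefficients, as in the pattern matrix method \cite{sherstov}.

\paragraph{Notation and physical metrics.}
The block spaces $\cY_i$ are real Euclidean spaces of arbitrary finite dimension. A block-diagonal physical metric is whitened in advance, and the old channel of~\cite{wang} counts as one of the blocks. Put $\cY_S=\bigoplus_{i\in S}\cY_i$ and $\cY=\cY_N$. The orthogonal projections onto $\cY_S$ and $\cY_i$ are $P_S$ and $P_i$. We write $x(S)=\sum_{i\in S}x_i$ and $[k]=\{1,\dots,k\}$, and abbreviate $\{1,2\}$ to $12$. Inequalities between games are pointwise. Logarithms are natural unless a base is shown.

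\section{Protection contracts and coalition values}\label{sec:games}
A \emph{game} is a function $v:2^N\to[0,\infty)$ with $v(\varnothing)=0$.

\begin{definition}[Exact and one-sided Gram games]\label{def:gram}
A chart consists of block spaces, a vector $h\in\cY$ and a closed convex set $K\subseteq\cY$ of protected writes with $0\in K$. Put $K_S=K\cap\cY_S$. The game of the chart is
\begin{equation}\label{eq:value}
 \gamma(S)=\max_{y\in K_S}\bigl(2\langle h,y\rangle-\|y\|^2\bigr).
\end{equation}
The chart is \emph{exact} if $K$ is a linear subspace and \emph{one-sided} if $K$ is a polyhedral cone. The closures of the corresponding sets of games are $\cG_m$ and $\cG_m^+$.
\end{definition}

The maximizer $u_S$ in~\eqref{eq:value} is the point of $K_S$ nearest to the proposal $h$. When $K$ is a cone, the optimality conditions read
\begin{equation}\label{eq:optimality}
 \gamma(S)=\|u_S\|^2=\langle h,u_S\rangle,\qquad
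 \langle h,y\rangle\le\langle u_S,y\rangle\quad(y\in K_S),
\end{equation}
with equality in the last relation when $K$ is a subspace. Consequently
\begin{equation}\label{eq:support}
 \sqrt{\gamma(S)}=\max\{\langle h,y\rangle:y\in K_S,\ \|y\|\le1\}.
\end{equation}
For $K=\ker[B_1\ \cdots\ B_m]$, $\Psi=[\Psi_1\ \cdots\ \Psi_m]$ and $h=-\Psi^*g$, this is the game~\eqref{eq:intro-game} with $G_S=\Psi P_{K_S}\Psi^*$. Blockwise direct sums of charts add their games, and scaling $h$ scales the game. Thus $\cG_m\subseteq\cG_m^+$ are closed convex cones.

\begin{definition}[Allocations and distortion]\label{def:balanced}
A game $v$ is \emph{totally balanced} if every $T\subseteq N$ has a vector $x^T\in[0,\infty)^T$ with
\begin{equation}\label{eq:core}
 x^T(T)=v(T),\qquad x^T(S)\ge v(S)\quad(S\subseteq T).
\end{equation}
It is \emph{population monotonic} if there are nonnegative vectors with $x^T(T)=v(T)$ and $x_i^S\le x_i^T$ for $i\in S\subseteq T$. Write $\cB_m$ and $\cP_m$ for these classes and $\cM_m$ for the monotone games. For two classes of games put
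\[
 D(\mathcal A,\mathcal A')=\sup_{v\in\mathcal A}\ \inf\{D\ge1:\ v\le\gamma\le Dv\text{ for some }\gamma\in\mathcal A'\}.
\]
In this notation $D_m=D(\cB_m,\cG_m)$ and $D_m^+=D(\cB_m,\cG_m^+)$.
\end{definition}

The definitions give $\cP_m\subseteq\cB_m\subseteq\cM_m$. Both $\cP_m$ and $\cB_m$ are projections of polyhedral cones and are therefore polyhedral.

\section{Realization and the complete system of laws}\label{sec:realization}
\subsection{Charts from prescribed writes}
\begin{lemma}[Interpolation by protected charts]\label{lem:interpolation}
Let $\cF$ be a family of nonempty coalitions. Take $a_S\in\cY_S$ for $S\in\cF$ and $w_T\in\cY$ for $T\subseteq N$. Suppose $\langle a_S,w_T\rangle=1$ whenever $S\in\cF$ and $S\subseteq T$. Then some $\gamma\in\cG_m$ satisfies
\[
 \gamma(S)\ge\|a_S\|^{-2}\quad(S\in\cF),\qquad \gamma(T)\le\|w_T\|^2\quad(T\subseteq N).
\]
If only $\langle a_S,w_T\rangle\ge1$ is assumed for these pairs, the conclusion holds with $\gamma\in\cG_m^+$.
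\end{lemma}
\begin{proof}
For each $S\in\cF$ and $i\in S$, enlarge $\cY_i$ by a new orthogonal unit vector $t_{S,i}$. For $\varepsilon>0$ the vectors $\tilde a_S=a_S+\varepsilon\sum_{i\in S}t_{S,i}$ are linearly independent, so some $h$ has $\langle h,\tilde a_S\rangle=1$ for all $S\in\cF$. Let $K$ be their linear span in the first case and the cone they generate in the second. Denote the game of this chart by $\gamma_\varepsilon$.

Let $y=\sum_S\alpha_S\tilde a_S\in K_T$. If $i\in S\setminus T$, the coordinate of $y$ along $t_{S,i}$ forces $\alpha_S=0$. Only subsets of $T$ occur in the sum, so in either case $\langle h,y\rangle=\sum_S\alpha_S\le\langle w_T,y\rangle$. Equation~\eqref{eq:support} gives $\gamma_\varepsilon(T)\le\|w_T\|^2$. Testing~\eqref{eq:support} in the direction $\tilde a_S$ gives $\gamma_\varepsilon(S)\ge(\|a_S\|^2+m\varepsilon^2)^{-1}$. Take a convergent subsequence as $\varepsilon\downarrow0$.
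\end{proof}

\begin{theorem}[Characterization by write families]\label{thm:characterization}
A game $\gamma$ belongs to $\cG_m$ if and only if there are block spaces and vectors $u_S\in\cY_S$ with
\begin{equation}\label{eq:family}
 \boxed{\gamma(S)=\|u_S\|^2=\langle u_S,u_T\rangle\qquad(S\subseteq T\subseteq N).}
\end{equation}
It belongs to $\cG_m^+$ if and only if there are such vectors with $\gamma(S)=\|u_S\|^2\le\langle u_S,u_T\rangle$ for $S\subseteq T$.
\end{theorem}
\begin{proof}
For the game of a chart, $u_S\in K_T$. Equation~\eqref{eq:optimality} gives $\|u_S\|^2=\langle h,u_S\rangle\le\langle u_T,u_S\rangle$, with equality for an exact chart. To pass to limits, form the matrices
\[
 X_i=\bigl(\langle P_iu_S,P_iu_T\rangle\bigr)_{S,T\ni i}\succeq0\qquad(i\in N).
\]
Every tuple of positive semidefinite matrices with these index sets comes from some family $u_S\in\cY_S$. Since $\langle u_S,u_T\rangle=\sum_{i\in S\cap T}X_i(S,T)$, the stated conditions are closed and linear in $(\gamma,X_1,\dots,X_m)$. The bound $X_i(S,S)\le\gamma(S)$ supplies convergent subsequences of the matrices along any convergent sequence of games. This proves necessity.

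For sufficiency, apply Lemma~\ref{lem:interpolation} with $\cF=\{S:\gamma(S)>0\}$, $a_S=u_S/\gamma(S)$ and $w_T=u_T$. Its bounds force the resulting game to equal $\gamma$.
\end{proof}

We call these vectors an \emph{exact} or a \emph{one-sided write family} for $\gamma$. The matrices $X_i$ have order $2^{m-1}$, so the semidefinite description has size polynomial in the length of the table of values.

\subsection{Linear laws and allocations}
\begin{corollary}[All linear laws of exact protection]\label{cor:laws}
The inequality $\sum_{S\ne\varnothing}c_SG_S\succeq0$ holds for all protection and response maps if and only if some symmetric matrix $Z$, indexed by nonempty coalitions, vanishes on incomparable pairs and satisfies
\[
 Z[i]:=(Z_{ST})_{S,T\ni i}\succeq0\quad(i\in N),\qquad c_S=Z_{SS}+2\sum_{T\supsetneq S}Z_{ST}.
\]
\end{corollary}
\begin{proof}
Evaluating at each $g$ shows that the operator inequality is equivalent to $\sum_Sc_S\gamma(S)\ge0$ on $\cG_m$. Given $Z$, equation~\eqref{eq:family} yields
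\[
 \sum_Sc_S\gamma(S)=\sum_{S,T}Z_{ST}\langle u_S,u_T\rangle=\sum_i\Tr(Z[i]X_i)\ge0 .
\]
Conversely, take orthonormal vectors $t_{R,i}\in\cY_i$ for $i\in R$. The family $u_S=\sum_{R\subseteq S}\sum_{i\in R}t_{R,i}$ is exact, and its matrices $X_i$ are positive definite by triangularity. Slater's condition therefore holds for the semidefinite system. A valid inequality thus has multipliers $2Z_{ST}$, for $\varnothing\ne S\subsetneq T$, such that
\[
 \sum_Sc_S\sum_{i\in S}X_i(S,S)+2\sum_{S\subsetneq T}Z_{ST}\sum_{i\in S}\bigl(X_i(S,T)-X_i(S,S)\bigr)\ge0
\]
for all positive semidefinite tuples. Complete $Z$ by symmetry, by zeros on incomparable pairs and by the stated formula on the diagonal. The left side is then $\sum_i\Tr(Z[i]X_i)$, so each $Z[i]\succeq0$.
\end{proof}

\begin{corollary}[Block costs allocate the value]\label{cor:chain}
For every $m\ge1$,
\begin{equation}\label{eq:chain}
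 \cP_m\subseteq\cG_m\subseteq\cG_m^+\subseteq\cB_m,
\end{equation}
and $D(\cM_m,\cG_m)=D(\cM_m,\cG_m^+)=m$.
\end{corollary}
\begin{proof}
Given a population monotonic allocation, let $P_iu_S$ be the indicator of $[0,x_i^S]$ in $L^2(0,\infty)$ for $i\in S$. These finitely many indicators span finite-dimensional blocks and satisfy~\eqref{eq:family}. Given a one-sided write family, put $x_i^T=\|P_iu_T\|^2$. For $S\subseteq T$ we have $\|u_S\|^2\le\langle u_S,P_Su_T\rangle\le\|u_S\|\,\|P_Su_T\|$, which gives~\eqref{eq:core}.

If $v$ is monotone, the allocation $x_i^S=v(S)$ places $\gamma(S)=|S|v(S)$ in $\cP_m$, and $v\le\gamma\le mv$. If $v=1$ on all nonempty coalitions, every totally balanced $\gamma\ge v$ has $\gamma(N)\ge\sum_i\gamma(\{i\})\ge m$.
\end{proof}

\begin{remark}[Resources available to every coalition]\label{rem:shared}
Only monotonicity survives if each coalition may spend one common tolerance. Given $v\in\cM_m$, give block $i$ a coordinate for each $R\ni i$. Require the coordinates labelled $R$ to have a common value $\zeta_R$, impose $\sum_R|\zeta_R|\le\varepsilon$, and choose $h$ with $2\langle h,y\rangle=\varepsilon^{-1}\sum_Rv(R)\zeta_R$ on this set. A write of $S$ has $\zeta_R=0$ unless $R\subseteq S$. Hence $\gamma(S)\le v(S)$, and the choice $\zeta_S=\varepsilon$ gives $\gamma(S)\ge v(S)-m\varepsilon^2$.

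An old channel $0$ that is never switched off has the same effect. Allocating all value to block $0$ extends any nonnegative monotone function of $S$ to a population monotonic game, whose values on $S\cup\{0\}$ reproduce that function. This is why the old channel is counted as a block.
\end{remark}

\section{The first laws beyond total balancedness}\label{sec:four}
\begin{proposition}[Three blocks]\label{prop:three}
For $m\le3$ the four cones in~\eqref{eq:chain} coincide.
\end{proposition}
\begin{proof}
It suffices to recall Sprumont's inclusion $\cB_m\subseteq\cP_m$ \cite{sprumont}. Choose $x^N$ as in~\eqref{eq:core} and allocate $v(i)$ to each singleton. For a proper pair $ij$, total balancedness gives $v(i)+v(j)\le v(ij)\le x_i^N+x_j^N$. Allocate to the pair a point with sum $v(ij)$ on the segment from $(v(i),v(j))$ to $(x_i^N,x_j^N)$. Since $v(i)\le x_i^N$, these allocations are monotone.
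\end{proof}

\begin{theorem}[Harmonic law]\label{thm:harmonic}
For $m\ge4$ and $\gamma\in\cG_m^+$ put
\[
 p=\frac{\gamma(13)+\gamma(14)+\gamma(23)+\gamma(24)}4,\quad
 s=\frac{\gamma(134)+\gamma(234)}2,\quad
 t=\frac{\gamma(123)+\gamma(124)}2 .
\]
If $p>0$, then
\begin{equation}\label{eq:harmonic}
 \frac1s+\frac1t\le\frac3{2p}.
\end{equation}
Exact charts attain equality along an arc. Neither $\cG_m$ nor $\cG_m^+$ is polyhedral.
\end{theorem}
\begin{proof}
Monotonicity gives $s,t\ge p>0$. Take a one-sided write family and set $\Lambda=\sum_{i=1}^2\sum_{j=3}^4\|P_iu_{ij}\|^2$. The vectors $u_{i3}$ and $u_{i4}$ overlap only in block $i$, so $2\langle u_{i3},u_{i4}\rangle\le\|P_iu_{i3}\|^2+\|P_iu_{i4}\|^2$. By Cauchy--Schwarz,
\[
 16p^2\le\Bigl(\sum_{i=1}^2\langle u_{i3}+u_{i4},u_{i34}\rangle\Bigr)^2\le2s\,(4p+\Lambda).
\]
Exchanging the pairs $12$ and $34$ replaces $s$ by $t$ and $\Lambda$ by $4p-\Lambda$. The two estimates together give $8p^2(1/s+1/t)\le12p$.

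For $0<\theta<1$ take scalar blocks with protection $\theta^{-1/2}(y_1+y_2)=(1-\theta)^{-1/2}(y_3+y_4)$, and let $\langle h,y\rangle$ be the left side. Further blocks have dimension zero. With $l\ge1$ blocks from $12$ and $r\ge1$ blocks from $34$, a unit response has minimum cost $\theta/l+(1-\theta)/r$. Hence $p=1$, $1/s=(1+\theta)/2$ and $1/t=1-\theta/2$, which is equality in~\eqref{eq:harmonic}.

Consider the image of either cone under $\gamma\mapsto(p,s,t)$ and its section at $p=1$. This section lies in the convex region~\eqref{eq:harmonic} and contains an arc of the strictly convex boundary of that region. It has infinitely many extreme points, so the cone is not polyhedral.
\end{proof}

For example, $v(S)=\min\{|S\cap12|,|S\cap34|\}$ has $p=s=t=1$ and violates~\eqref{eq:harmonic}. Like every minimum of nonnegative additive games, it is totally balanced: for $x^T$ take an additive game that attains the minimum at $T$.

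\begin{theorem}[Bridge law]\label{thm:bridge}
For $m\ge4$ every $\gamma\in\cG_m$ satisfies
\begin{equation}\label{eq:bridge}
 \sqrt{\gamma(23)}\le\sqrt{\gamma(123)-\gamma(12)}+\sqrt{\gamma(234)-\gamma(34)}
 +\sqrt{\gamma(1234)-\gamma(12)-\gamma(34)} .
\end{equation}
This law fails in $\cG_m^+$. All three inclusions in~\eqref{eq:chain} are strict for $m\ge4$.
\end{theorem}
\begin{proof}
For an exact write family put
\[
 w=(u_{123}-u_{12})+(u_{234}-u_{34})-(u_{1234}-u_{12}-u_{34}).
\]
By~\eqref{eq:family} and $u_{12}\perp u_{34}$, the three brackets have the three norms on the right of~\eqref{eq:bridge}. Also $w=u_{123}+u_{234}-u_{1234}$, so $\langle u_{23},w\rangle=\gamma(23)$. Cauchy--Schwarz and the triangle inequality prove the law.

In scalar blocks with unit vectors $e_i$, set
\[
 u_{12}=u_{123}=u_{124}=e_2,\quad u_{34}=u_{134}=u_{234}=e_3,\quad
 u_{23}=\tfrac12(e_2+e_3),\quad u_{1234}=e_2+e_3 .
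\]
Give the other subsets of $1234$ the zero write, and put $u_S=u_{S\cap1234}$ in general. This family is one-sided. It has $\gamma(23)=\frac12$, while the right side of~\eqref{eq:bridge} is zero. The outer inclusions in~\eqref{eq:chain} are strict by Theorem~\ref{thm:harmonic}, because $\cP_m$ and $\cB_m$ are polyhedral.
\end{proof}

\section{Sharp distortion under one-sided protection}\label{sec:onesided}
\begin{proposition}[Row law]\label{prop:row}
Suppose $N$ contains an array $[k]\times[L]$. Choose $j\in[k]$ and $\ell\in[L]^k$ uniformly and independently. Let $S=\{(i,\ell_i):i\in[k]\}$, and let $T$ consist of $(j,\ell_j)$ and all rows other than row $j$. Every $\gamma\in\cG_m^+$ satisfies
\[
 \E\gamma(S)\le\frac{k+L-1}{kL}\,\E\gamma(T).
\]
\end{proposition}
\begin{proof}
Take a one-sided write family. Write $A=\E\gamma(S)$, $A'=\E\gamma(T)$, $o=(j,\ell_j)$ and $Q=\E\|P_ou_T\|^2$. Given $S$, the block $o$ is uniform in $S$, so $\E\|P_ou_S\|^2=A/k$. Given $o$, the coalition $T$ is fixed and each of its other blocks lies in $S$ with probability $1/L$. Thus $\E\|P_{S\setminus\{o\}}u_T\|^2=(A'-Q)/L$. Since $S\subseteq T$, Cauchy--Schwarz gives
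\[
 A\le\E\langle u_S,u_T\rangle
 \le\sqrt{\frac Ak}\sqrt Q+\sqrt{\frac{(k-1)A}k}\sqrt{\frac{A'-Q}L}
 \le\sqrt{AA'}\sqrt{\frac1k+\frac{k-1}{kL}}.\qedhere
\]
\end{proof}

\begin{theorem}[One-sided distortion]\label{thm:onesided}
For every $m\ge1$,
\[
 \boxed{\frac{\sqrt m}2-\frac14<D_m^+\le\frac{1+\sqrt{m+1}}2 .}
\]
\end{theorem}
\begin{proof}
For the lower bound take $k=L=\lfloor\sqrt m\rfloor$. Let $v$ assign to a coalition the least number of its members in any row. This minimum of additive games is totally balanced, and it equals one on both coalitions of Proposition~\ref{prop:row}. If $v\le\gamma\le Dv$ with $\gamma\in\cG_m^+$, then $D\ge k^2/(2k-1)>k/2+1/4>\sqrt m/2-1/4$.

For the upper bound let $v\in\cB_m$ have allocations $x^T$. In scalar blocks put
\[
 w_T=\sum_{i\in T}\sqrt{x_i^T+v(T)/m}\;e_i,\qquad\text{so that}\quad\|w_T\|^2\le2v(T).
\]
Let $S\subseteq T$ with $v(S)>0$, and write $\mu=v(S)/m$ and $\beta=\sqrt{m+1}-1$. The function $x\mapsto\sqrt{x+\mu}-\sqrt\mu$ is increasing and subadditive on $[0,\infty)$. Using $v(T)\ge v(S)$ and $x^T(S)\ge m\mu$, we obtain
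\[
 \langle\one_S,w_T\rangle\ge\sum_{i\in S}\sqrt{x_i^T+\mu}\ge\sqrt\mu\,(|S|+\beta)\ge2\sqrt{\mu\beta|S|}.
\]
Apply Lemma~\ref{lem:interpolation} to $\cF=\{S:v(S)>0\}$ and $a_S=\one_S/(2\sqrt{\mu\beta|S|})$. It gives $\gamma\in\cG_m^+$ with $(4\beta/m)v\le\gamma\le2v$. After rescaling, the factor is $m/(2\beta)=(1+\sqrt{m+1})/2$.
\end{proof}

\section{Sharp distortion under exact protection}\label{sec:exact}
The vectors in the last proof have inner products that may exceed one. Exact protection requires all of them to equal one. Inclusion--exclusion achieves this at a cost exponential in the size of the coalition, which is affordable up to size of order $\log m$. A code then shows that no construction improves the resulting factor by more than a constant.

\subsection{A logarithmic gain from inclusion--exclusion}
\begin{proposition}[Upper bound]\label{prop:upper}
For $m\ge2$, one has $D_m\le170\,m/\log m$.
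\end{proposition}
\begin{proof}
Let $v\in\cB_m$ have allocations $x^T$. For $k\in\{1,2,4,\dots\}$ and $\lambda\in2^{\mathbb Z}$ put
\[
 \cF_{k,\lambda}=\{S:\ k\le|S|<2k,\ \ \lambda\le v(S)<2\lambda\}.
\]
Finitely many of these classes are nonempty. Fix one of them. Take mutually orthonormal vectors $e_i\in\cY_i$ for $i\in N$ and $t_R\in\cY_{\min R}$ for nonempty $R\subseteq N$. For $S\in\cF_{k,\lambda}$ define
\[
 a_S=\frac{\sqrt k}{|S|}\sum_{i\in S}e_i+2^{-k}\sum_{\varnothing\ne R\subseteq S}t_R\in\cY_S,
 \qquad\|a_S\|^2\le2 .
\]
If $v(T)<\lambda$, then $T$ contains no member of the class and we set $w_T=0$. Otherwise let $c=v(T)/\lambda\ge1$ and $C=\{i\in T:x_i^T\ge\lambda/(2k)\}$, so that $|C|\le2kc$. Every member $S\subseteq T$ of the class meets $C$, since otherwise $x^T(S)<\lambda\le v(S)$. Consider
\[
 w'=k^{-1/2}\sum_{i\in N}e_i,\qquad
 w''=2^k\sum_{\substack{\varnothing\ne R\subseteq C\\|R|<2k}}(-1)^{|R|+1}t_R .
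\]
For each such $S$ we have $\langle a_S,w'\rangle=1$ and $\langle a_S,w''\rangle=\sum_{\varnothing\ne R\subseteq S\cap C}(-1)^{|R|+1}=1$. Moreover $\|w'\|^2=m/k$ and
\[
 \|w''\|^2\le4^k\sum_{j\le2k}\binom{|C|}j\le4^kc^{2k}(1+1/c)^{|C|}\le(2ec)^{2k}.
\]
Let $w_T$ be the shorter vector. Lemma~\ref{lem:interpolation} gives $\gamma_{k,\lambda}\in\cG_m$ which is at least $\frac12$ on $\cF_{k,\lambda}$, vanishes when $v(T)<\lambda$, and otherwise satisfies $\gamma_{k,\lambda}(T)\le\min\{m/k,(2ec)^{2k}\}$.

Set $\gamma=\sum4\lambda\,\gamma_{k,\lambda}\in\cG_m$, summed over the nonempty classes. Then $\gamma\ge v$, and $\gamma(T)=0$ when $v(T)=0$. For fixed $c\ge1$ put $k_c=\log m/(4\log(2ec))$. As $k\le k_c$ runs through powers of two, the terms $(2ec)^{2k}$ at least double and do not exceed $\sqrt m$. The terms $m/k$ with $k>k_c$ sum to at most $2m/k_c$. Therefore
\[
 \sum_k\min\{m/k,(2ec)^{2k}\}\le2\sqrt m+\frac{8m\log(2ec)}{\log m}.
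\]
If $v(T)>0$, the ratio $c=v(T)/\lambda$ takes one value in each interval $[2^j,2^{j+1})$ with $j\ge0$. The functions $1/c$ and $\log(2ec)/c$ decrease for $c\ge1$. Hence
\[
 \frac{\gamma(T)}{v(T)}\le4\sum_{j\ge0}2^{-j}\Bigl(2\sqrt m+\frac{8m\,(1+(j+1)\log2)}{\log m}\Bigr)
 =16\sqrt m+\frac{32(2+4\log2)\,m}{\log m}.
\]
Finally $\sqrt m\le m/\log m$ and $16+32(2+4\log2)<170$.
\end{proof}

\subsection{A coalition law from a ternary code}
For $\xi\in\FF_3^n$ let $|\xi|$ be the number of nonzero coordinates. A linear code $\cC\subseteq\FF_3^n$ has \emph{dual distance greater than $2d$} if no $\xi$ with $0<|\xi|\le2d$ is orthogonal to $\cC$. The usual Gilbert--Varshamov argument provides the code that we need.

\begin{lemma}[A code and a coset that always agree]\label{lem:code}
Let $d\ge1$ and $n=300d$. There are a linear code $\cC\subseteq\FF_3^n$ of dual distance greater than $2d$ and a coset $\cC'$ of $\cC$ such that every $\sigma\in\cC$ and $\tau\in\cC'$ agree in at least $n/6$ positions.
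\end{lemma}
\begin{proof}
The number $V$ of vectors with $|\xi|\le2d$ satisfies $V\le2^{2d}\bigl(en/(2d)\bigr)^{2d}=(300e)^{2d}<e^{14d}$. Choose $r$ with $V\le3^r<3V$. A fixed nonzero $\xi$ is orthogonal to $r$ independent uniform vectors with probability $3^{-r}$. Since $(V-1)3^{-r}<1$, some $r$ vectors span a code $\cC$ of dual distance greater than $2d$. Its size is less than $3V<e^{16d}$.

Choose $z\in\FF_3^n$ uniformly. For each $\sigma\in\cC$, the number of zeros of $z+\sigma$ is binomial with parameters $n$ and $\frac13$. By Hoeffding's inequality it is below $n/6$ with probability at most $e^{-2n/36}=e^{-50d/3}$. A union bound gives $z$ such that every word of $\cC'=z+\cC$ has at least $n/6$ zeros. Each difference $\tau-\sigma$ is such a word.
\end{proof}

Suppose $N$ contains $N_0=[n]\times\FF_3\times[L]$. The block $(j,\alpha,l)$ is copy $l$ of symbol $\alpha$ at position $j$. A choice $\ell=(\ell_{j,\alpha})\in[L]^{[n]\times\FF_3}$ selects one copy of each symbol at each position. For words $\sigma,\tau\in\FF_3^n$ put
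\[
\begin{aligned}
 R_\ell&=\{(j,\alpha,\ell_{j,\alpha}):j\in[n],\ \alpha\in\FF_3\},&
 C_\tau&=\{(j,\tau_j,l):j\in[n],\ l\in[L]\},\\
 S(\sigma,\ell)&=C_\sigma\cap R_\ell,&
 T(\tau,\ell)&=(N_0\setminus C_\tau)\cup R_\ell .
\end{aligned}
\]
The first coalition spells $\sigma$ with selected copies. The second contains only the selected copy of each symbol of $\tau$, and every copy of the other symbols. In particular $S(\sigma,\ell)\subseteq R_\ell\subseteq T(\tau,\ell)$ for all $\sigma$ and $\tau$.

\begin{theorem}[Code law]\label{thm:codelaw}
Let $d\ge1$, let $\cC\subseteq\FF_3^n$ be a linear code of dual distance greater than $2d$, and let $\cC'$ be a coset of $\cC$. Choose $\sigma\in\cC$, $\tau\in\cC'$ and $\ell$ uniformly and independently. Every $\gamma\in\cG_m$ satisfies
\begin{equation}\label{eq:codelaw}
 \boxed{\E\,\gamma\bigl(S(\sigma,\ell)\bigr)\le\Bigl(\frac1L+\frac1{4^d}\Bigr)\,\E\,\gamma\bigl(T(\tau,\ell)\bigr).}
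\end{equation}
Equivalently, the same inequality holds in Loewner order for the Grams of every exact chart.
\end{theorem}
\begin{proof}
\emph{A Fourier estimate.} Let $\omega=e^{2\pi\mathrm i/3}$. The characters $s\mapsto\omega^{\xi\cdot s}$ with $|\xi|\le d$ are orthonormal on each coset of $\cC$, because the difference of two distinct indices is not orthogonal to $\cC$. Let $F(s)=\sum_{|\xi|\le d}\widehat F(\xi)\omega^{\xi\cdot s}$, and let $U:\cC\to\cY$ and $W:\cC'\to\cY$. With the inner product extended bilinearly,
\[
 \E\bigl[F(\tau-\sigma)\langle U(\sigma),W(\tau)\rangle\bigr]
 =\sum_{|\xi|\le d}\widehat F(\xi)\bigl\langle\E[\omega^{-\xi\cdot\sigma}U(\sigma)],\E[\omega^{\xi\cdot\tau}W(\tau)]\bigr\rangle .
\]
Cauchy--Schwarz and Bessel's inequality give
\begin{equation}\label{eq:fourier}
 \bigl|\E[F(\tau-\sigma)\langle U,W\rangle]\bigr|\le\max_\xi|\widehat F(\xi)|\,\sqrt{\E\|U\|^2}\,\sqrt{\E\|W\|^2}.
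\end{equation}

\emph{The signed weight.} On $\FF_3$ put $\psi(\alpha)=-\frac12(\omega^\alpha+\omega^{-\alpha})$, so that $\psi(0)=-1$ and $\psi(\pm1)=\frac12$. For $J\subseteq[n]$ let $\psi_J(s)=\prod_{j\in J}\psi(s_j)$. This is $(-\frac12)^{|J|}$ times the sum of the characters whose index has support $J$. Define
\[
 f=\sum_{|J|\le d}\psi_J,\qquad f_j=\sum_{|J|=d,\ j\notin J}\psi_J .
\]
The Fourier coefficients of $f$ have modulus at most one, and those of $f_j$ have modulus at most $2^{-d}$. Only the constant character survives averaging over a coset, so $\E_\tau f(\tau-\sigma)=1$ for each $\sigma$. If $s_j=0$, the terms of $f$ indexed by $J$ and $J\cup\{j\}$ cancel whenever $j\notin J$ and $|J|<d$. Hence
\begin{equation}\label{eq:cancel}
 f(s)=f_j(s)\qquad\text{when }s_j=0 .
\end{equation}

\emph{Splitting the larger write.} Take an exact write family. Abbreviate $S=S(\sigma,\ell)$, $T=T(\tau,\ell)$, $A=\E\gamma(S)$ and $A'=\E\gamma(T)$. Put
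\[
 p=P_{R_\ell\setminus C_\tau}u_T,\qquad q=P_{C_\tau}u_T,\qquad Q=\E\|q\|^2 .
\]
Condition on $\tau$ and on $(\ell_{j,\tau_j})_{j\in[n]}$. This fixes $T$, and each block of $N_0\setminus C_\tau$ still lies in $R_\ell$ with probability $1/L$. Thus $\E\|p\|^2=(A'-Q)/L$. Since $S\subseteq R_\ell\subseteq T$, equation~\eqref{eq:family} gives $\gamma(S)=\langle u_S,p+q\rangle$ for every $\tau$. Multiplying by the weight and averaging,
\begin{equation}\label{eq:split}
 A=\E\bigl[f(\tau-\sigma)\langle u_S,p\rangle\bigr]+\E\bigl[f(\tau-\sigma)\langle u_S,q\rangle\bigr].
\end{equation}

For fixed $\ell$, the vector $u_S$ depends only on $\sigma$, while $p$ and $q$ depend only on $\tau$. By~\eqref{eq:fourier} and Cauchy--Schwarz over $\ell$, the first term of~\eqref{eq:split} is at most $\sqrt{A(A'-Q)/L}$.

For the second term let $\Pi_j$ project onto all blocks at position $j$. The vector $\Pi_ju_S$ is supported on symbol $\sigma_j$, and $\Pi_jq$ on symbol $\tau_j$. Their inner product vanishes unless $\tau_j-\sigma_j=0$. By~\eqref{eq:cancel},
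\[
 f(\tau-\sigma)\langle u_S,q\rangle=\sum_{j=1}^nf_j(\tau-\sigma)\langle\Pi_ju_S,\Pi_jq\rangle .
\]
Apply~\eqref{eq:fourier} to each summand, followed by Cauchy--Schwarz over $j$ and $\ell$. The second term is at most $2^{-d}\sqrt{AQ}$. Altogether,
\[
 A\le\sqrt A\,\bigl(L^{-1/2}\sqrt{A'-Q}+2^{-d}\sqrt Q\bigr)\le\sqrt{AA'}\,\sqrt{L^{-1}+4^{-d}} .\qedhere
\]
\end{proof}

\begin{theorem}[Exact distortion]\label{thm:exact}
For every $m\ge2$,
\[
 \boxed{\frac{m}{3\cdot10^5\log m}\le D(\cG_m^+,\cG_m)\le D_m\le\frac{170\,m}{\log m}.}
\]
\end{theorem}
\begin{proof}
The last inequality is Proposition~\ref{prop:upper}, and the middle one follows from $\cG_m^+\subseteq\cB_m$. For the first put $d=\lceil\log_4m\rceil\le2.2\log m$, $n=300d$ and $L=\lfloor m/(3n)\rfloor$. If $L=0$, the claimed lower bound is less than one. Otherwise $L\ge m/(1800d)$, and we may place $N_0$ inside $N$. Take $\cC$ and $\cC'$ from Lemma~\ref{lem:code}.

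We construct a one-sided target from vectors in scalar blocks. Let $\cF$ consist of the coalitions $S(\sigma,\ell)$ with $\sigma\in\cC$, and set $a_S=(6/n)\one_S$. For each $T\subseteq N$ choose $\tau\in\cC'$ minimizing $|T\cap C_\tau|$, and set $w_T=\one_{T\cap C_\tau}$. If $S=S(\sigma,\ell)\subseteq T$, then
\[
 \langle a_S,w_T\rangle=\frac6n\,\bigl|\{j:\sigma_j=\tau_j\}\bigr|\ge1 .
\]
We have $\|a_S\|^2=36/n$ and $|T(\tau,\ell)\cap C_\tau|=n$. Lemma~\ref{lem:interpolation} therefore gives $v\in\cG_m^+$ with
\[
 v\bigl(S(\sigma,\ell)\bigr)\ge n/36,\qquad v\bigl(T(\tau,\ell)\bigr)\le n
\]
for all $\sigma\in\cC$, $\tau\in\cC'$ and $\ell$. Suppose $v\le\gamma\le Dv$ with $\gamma\in\cG_m$. Since $4^d\ge m\ge L$, the code law gives $n/36\le2Dn/L$. Hence $D\ge L/72\ge m/(129600\,d)\ge m/(3\cdot10^5\log m)$.
\end{proof}

\begin{remark}[Where equality enters]\label{rem:signed}
The full product $\prod_j(1+\psi(s_j))$ is the density of a uniformly random word with no zero coordinate. Its truncation $f$ has mean one on $\cC'$, although Lemma~\ref{lem:code} leaves no such word in $\cC'$. The weight can be negative, so multiplying by it in~\eqref{eq:split} requires the equality in~\eqref{eq:family}. This is the only use of exact protection in the proof.
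\end{remark}

\section{Synthesis}\label{sec:synthesis}
Up to closure, the coalition values of an exact chart are the squared norms of writes that are supported on their coalitions and have orthogonal increments. On three blocks this amounts to total balancedness. On four blocks it imposes a curved constraint and distinguishes equalities from one-sided guards. On $m$ blocks, one-sided protection reproduces every totally balanced game within $\frac12\sqrt m+O(1)$, while exact protection needs a factor of order $m/\log m$.

The obstructions hold for all block dimensions and any number of protection rows. The matching constructions may use exponentially many coordinates, and their conditioning is not controlled. The leading constant is determined here for one-sided protection. For exact protection only the order of growth is determined, and the displayed constants have not been optimized.

\appendix
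\section{Specialization to nonlinear charts, experiments and markets}\label{app:special}
\paragraph{Regular nonlinear charts.}
Let $p$ be a $C^1$ protection map with $p(0)=0$ whose restriction to each $\cY_S$ has constant rank near zero. Let the loss, as a function of the write, be differentiable at zero with gradient $-h$. By the constant rank theorem, the protected writes of $S$ near zero form a $C^1$ manifold with tangent space $\ker Dp(0)\cap\cY_S$. The best decrease within radius $\rho$ is therefore $\Delta_S(\rho)=\rho\sqrt{\gamma(S)}+o(\rho)$, where $\gamma$ is the game of the linearized chart. Every law of $\cG_m$ holds for the limits of $\Delta_S(\rho)^2/\rho^2$ as $\rho\downarrow0$.

\paragraph{Efficient Fisher information.}
For $K=\ker[B_1\ \cdots\ B_m]$, the orthogonal complement of $K_S$ in $\cY_S$ consists of the vectors $(B_i^*\eta)_{i\in S}$. Writing $h_i=P_ih$ gives
\begin{equation}\label{eq:dual}
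 \gamma(S)=\min_\eta\sum_{i\in S}\|h_i+B_i^*\eta\|^2
 =\min_\eta\begin{pmatrix}1\\\eta\end{pmatrix}^{\!*}\Bigl(\sum_{i\in S}I_i\Bigr)\begin{pmatrix}1\\\eta\end{pmatrix},
 \qquad I_i=[h_i\ B_i^*]^*[h_i\ B_i^*].
\end{equation}
The $I_i$ are arbitrary positive semidefinite matrices, and each is the information matrix of a Gaussian linear experiment. The right side is the efficient information about the first parameter when the independent experiments in $S$ are pooled and the other parameters are unknown. Thus $\cG_m$ is the closure of the set of all such information tables.

\paragraph{Quadratic markets.}
Let trader $i$ have utility $c_i+2\langle q_i,z_i\rangle-\langle z_i,M_iz_i\rangle$ for an unrestricted net trade $z_i$, where $c_i\ge0$ and $M_i\succ0$. A coalition maximizes total utility subject to $\sum_{i\in S}z_i=0$. By Lagrange duality its value is
\[
 \min_\eta\sum_{i\in S}\bigl(c_i+\langle q_i+\eta,M_i^{-1}(q_i+\eta)\rangle\bigr).
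\]
The summands range over all strictly convex nonnegative quadratics, so this has the form~\eqref{eq:dual}. Conversely, adding $\varepsilon\|\eta\|^2$ to each summand of~\eqref{eq:dual} gives such a market, whose game converges to $\gamma$ as $\varepsilon\downarrow0$. These market games therefore have closure $\cG_m$. By Theorem~\ref{thm:exact}, they represent nonnegative totally balanced games within a worst-case factor of order exactly $m/\log m$.

\end{document}
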